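\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\cB}{\mathcal{B}}

\title{Radial Monotonicity for LRU from Nonuniform Centers\\
and the Range of the Fill--Holst Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_C(p)$ be the stationary hit rate of an LRU cache of capacity $C<N$
under independent requests with a positive popularity vector $p$ on $N$
items.  Fill and Holst conjectured that $H_C(q)\ge H_C(p)$ whenever $q$
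majorizes $p$.  This is false in general, but Long proved that $H_C$
increases strictly along every segment leaving the uniform vector.  We show
that the uniform vector can be replaced by any $p$ with $\max_i p_i\le1/C$:
if $q\ne p$ majorizes $p$ and the two vectors are sorted in the same order,
then $H_C$ increases strictly along the segment from $p$ to $q$.  More
generally, $p$ may be arbitrary, provided that
$\sum_k\min(p_k,p_i)\ge Cp_i$ for each item $i$ that loses popularity.  For
every $3\le C<N$, the bound $1/C$ cannot be relaxed to $1/(C-1)$.  It follows
that, for integers $1\le k<N$, the hit rate is Schur-convex on
$\{p:\max_i p_i\le1/k\}$ if and only if $C\le\max(k,2)$.  The proof rests on
an inequality for transfers of request rate from one item to a group of less
popular items.
\end{abstract}

\section{Introduction}

In the independent reference model, each request names item
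$i\in\{1,\ldots,N\}$ with probability $p_i$, independently of all other
requests.  An LRU cache of capacity $C$ holds the $C$ distinct items
requested most recently, which are also the first $C$ entries of the
move-to-front list.  Its stationary contents can be generated by giving
item $i$ an independent exponential age of rate $p_i$ and keeping the $C$
youngest items; see Fill and Holst \cite{FillHolst1996}.  King
\cite{King1971} and Flajolet, Gardy and Thimonier
\cite{FlajoletGardyThimonier1992} gave exact expressions for the resulting
hit rate $H_C(p)$.

One expects a cache to do better when demand is more concentrated.  Fill
and Holst \cite{FillHolst1996} conjectured a precise version of this: $H_C$
should be Schur-convex, that is, nondecreasing in the majorization order
\cite{MarshallOlkinArnold2011}.  The corresponding statement for FIFO is
true \cite{BergTowsley1993}.  For LRU, Hildebrand \cite{Hildebrand1999}
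refuted the conjecture while proving some of its consequences, and
Vanichpun and Makowski \cite{VanichpunMakowski2004,MakowskiVanichpun2005}
gave further counterexamples.  The closest earlier result to ours is that of
Long \cite[Theorem~2.1]{Long2026}, who proved that $H_C$ has positive
derivative along every segment leaving the uniform vector.  That theorem
compares two nonuniform vectors only when they lie on a common ray from the
uniform vector.

We prove that the same monotonicity holds from a full-dimensional set of
centers, in all directions that increase in the majorization order.  Every
$p$ with $\max_i p_i\le1/C$ is such a center, and the other endpoint of the
segment may be as concentrated as one likes.  For example, if no item of
$p$ is more than ten times as popular as the average, then the Fill--Holst
inequality $H_C(q)\ge H_C(p)$ holds for all $q$ majorizing $p$ and all
$C\le N/10$.  The main theorem also covers arbitrary centers.  Its
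hypothesis is that every item that loses popularity has \emph{effective
rank}
\[
        \kappa_i(p)=\sum_{k=1}^N\min\left(\frac{p_k}{p_i},1\right)
\]
at least $C$.  At the uniform vector all effective ranks equal $N$, so
Long's theorem is a special case.  For every $3\le C<N$, we show that
effective rank greater than $C-1$ is not enough.

The proof starts from Long's formula for the derivatives of the occupancy
probabilities \cite[Lemma~A.1]{Long2026}, and it shares with his argument
the device of symmetrizing over pairs of items.  On a ray from the uniform
vector each pair contributes a positive square.  From other centers the
pair terms can be negative, and they must be offset by the rest of the
derivative.  The new ingredient is an inequality that does this for a
transfer from one item to a whole group of less popular items.  We then
reduce a general direction to such transfers.

The last sections give consequences for move-to-front search costs, find
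the worst popularity vector under itemwise lower bounds, and construct the
counterexamples.  Our classification includes Schur-convexity on the whole
simplex for $C\le2$ and its failure for $C\ge3$.  We know
\cite{Hildebrand1999} only through its abstract and later accounts, and we
claim no priority for that special case.

\section{Setup and main results}

Throughout, $1\le C<N$ and $[N]=\{1,\ldots,N\}$.  Let $\Delta_N^\circ$ be
the set of probability vectors on $[N]$ with positive entries, and let $u$
be the uniform vector.  Write $p^\downarrow$ for the nonincreasing
rearrangement of $p$.  For $p,q\in\Delta_N^\circ$, we say that $q$
\emph{majorizes} $p$, written $q\succeq p$, if
\[
        q^\downarrow_1+\cdots+q^\downarrow_k
        \ge p^\downarrow_1+\cdots+p^\downarrow_k,
        \qquad 1\le k\le N.
\]

For $\lambda\in\R_{>0}^N$, take independent exponential ages
$A_1,\ldots,A_N$ with rates $\lambda_1,\ldots,\lambda_N$.  Let $S_C$ consist
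of the $C$ youngest items, and put $\pi_i(\lambda)=\Pp(i\in S_C)$.  The
stationary hit rate is
\[
        H_C(p)=\sum_{i=1}^Np_i\pi_i(p),\qquad p\in\Delta_N^\circ.
\]
The effective rank $\kappa_i(\lambda)=\sum_k\min(\lambda_k/\lambda_i,1)$
satisfies $\kappa_i(\lambda)\ge\kappa_j(\lambda)$ whenever
$\lambda_i\le\lambda_j$.  For $p\in\Delta_N^\circ$, the definition gives
\begin{equation}\label{eq:kappa}
        \kappa_i(p)\ge\frac1{\max_kp_k},
        \qquad
        \kappa_i(p^\downarrow)
        =i+\frac1{p^\downarrow_i}\sum_{k>i}p^\downarrow_k\ge i.
\end{equation}

\begin{theorem}[Radial monotonicity from a general center]\label{thm:main}
Let $p,q\in\Delta_N^\circ$ be distinct, and suppose that
\begin{equation}\label{eq:hyp}
        \kappa_i(p)\ge C\qquad\text{for every $i$ with }q_i<p_i.
\end{equation}
Put $p(\theta)=p+\theta(q-p)$.  Then
\[
        \frac{\dd}{\dd\theta}H_C(p(\theta))>0
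\]
at every $\theta\in(0,1]$ for which $p(\theta)\succeq p$.  In particular, if
\eqref{eq:hyp} holds, $p$ and $q$ are both nonincreasing, and $q\succeq p$,
then $\theta\mapsto H_C(p(\theta))$ is strictly increasing on $[0,1]$.
\end{theorem}

By \eqref{eq:kappa}, condition \eqref{eq:hyp} is automatic when
$\max_ip_i\le1/C$.  Every probability vector majorizes $u$, so the case
$p=u$ is exactly \cite[Theorem~2.1]{Long2026}.

\begin{corollary}[The Fill--Holst inequality]\label{cor:FH}
Let $p,q\in\Delta_N^\circ$ with $q\succeq p$ and
$q^\downarrow\ne p^\downarrow$.  Let $b$ be the first index with
$q^\downarrow_b<p^\downarrow_b$.  Then $H_C(q)>H_C(p)$ whenever
\[
        C\le b+\frac1{p^\downarrow_b}\sum_{k>b}p^\downarrow_k.
\]
In particular, each of the following conditions implies $H_C(q)>H_C(p)$:
\begin{enumerate}
\item[(i)] $\max_ip_i\le1/C$;
\item[(ii)] $q^\downarrow_i\ge p^\downarrow_i$ for $2\le i\le C-1$, which is
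no restriction when $C\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $H_C$ is symmetric, we may sort both vectors.  Every $i$ with
$q_i<p_i$ then has $\kappa_i(p)\ge\kappa_b(p)$, so Theorem~\ref{thm:main}
applies when $\kappa_b(p)\ge C$.  Under (i), this is the first inequality in
\eqref{eq:kappa}.  Under (ii) we have $b\ge C$, because majorization gives
$q_1\ge p_1$.
\end{proof}

\begin{theorem}[Failure at the next integer threshold]\label{thm:sharp}
For every $3\le C<N$ there are nonincreasing $p,q\in\Delta_N^\circ$ such
that
\[
        q\succeq p,\qquad p_1<q_1<\frac1{C-1},\qquad H_C(q)<H_C(p).
\]
In particular, \eqref{eq:hyp} cannot be weakened to $\kappa_i(p)>C-1$.
\end{theorem}

\begin{corollary}[Classification]\label{cor:classification}
Let $k$ be an integer with $1\le k<N$.  Then $H_C$ is Schur-convex on
$\{p\in\Delta_N^\circ:\max_ip_i\le1/k\}$ if and only if $C\le\max(k,2)$, and
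in that case it is strictly Schur-convex there.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:FH} covers $C\le k$ and $C\le2$.  Otherwise $C\ge3$ and
$1/(C-1)\le1/k$, so both vectors of Theorem~\ref{thm:sharp} lie in the set.
\end{proof}

We derive Theorem~\ref{thm:main} from an inequality for unnormalized rates.
Define
\[
        M(\lambda)=\sum_{k=1}^N\lambda_k\bigl(1-\pi_k(\lambda)\bigr),
        \qquad
        m_i(\lambda)=\frac{\partial M}{\partial\lambda_i}(\lambda).
\]
The function $M$ is smooth, symmetric and homogeneous of degree one, and
$M=1-H_C$ on $\Delta_N^\circ$.  For $i\ne k$, let
\begin{equation}\label{eq:G}
        G_{ik}(\lambda)
        =\int_0^\infty te^{-(\lambda_i+\lambda_k)t}\,
        \Pp\bigl(\#\{j\notin\{i,k\}:A_j<t\}=C-1\bigr)\dd t
\end{equation}
be the kernel of \cite[Appendix~A]{Long2026}.  It is continuous in
$\lambda$, and it is positive because $0\le C-1\le N-2$.

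\begin{theorem}[Group transfer inequality]\label{thm:transfer}
Let $\lambda\in\R_{>0}^N$ and $\delta\in\R_{\ge0}^N$, and put
$\mu=\lambda+\delta$.  Call $i$ a receiver if $\delta_i>0$.  Suppose that
some $c>0$ satisfies
\begin{equation}\label{eq:level}
        \mu_i\le c\quad\text{for every receiver }i,
        \qquad
        \sum_{k=1}^N\min(\mu_k,c)\ge Cc.
\end{equation}
Let $a$ be an item with $\delta_a=0$ and $\lambda_a\ge\lambda_i$ for every
receiver $i$.  Then
\begin{equation}\label{eq:transfer}
        \sum_{i\ne a}\delta_i\bigl(m_i(\lambda)-m_a(\lambda)\bigr)
        \ge
        \sum_{i\ne a}\delta_i(\lambda_a^2-\lambda_i^2)\,G_{ia}(\lambda).
\end{equation}
\end{theorem}

The derivatives in \eqref{eq:transfer} are taken at $\lambda$, while
\eqref{eq:level} is imposed only on the raised vector $\mu$.  This is what
allows a condition at the center of a segment to control the derivative
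along its whole length.

\section{A subset formula for the gradient}

Fix $\lambda\in\R_{>0}^N$.  For $S\subseteq[N]$, write
$\lambda_S=\sum_{k\in S}\lambda_k$ and $S^c=[N]\setminus S$, and let
$\Lambda=\lambda_{[N]}$.  For $t>0$, put
\[
        w_k=e^{\lambda_kt}-1,
        \qquad
        w^S=\prod_{k\in S}w_k,
        \qquad
        \beta_k=\frac{\lambda_kt}{w_k}\in(0,1).
\]
We suppress $t$ in this notation.  The probability that $S$ is exactly the
set of items younger than $t$ is $e^{-\Lambda t}w^S$.  It decays
exponentially in $t$ when $S\ne[N]$, so the integrals below converge.

\begin{lemma}[Gradient of the miss rate]\label{lem:gradient}
For every item $i$,
\begin{equation}\label{eq:gradient}
        m_i=\int_0^\infty e^{-\Lambda t}
        \sum_{\substack{\card S=C\\ i\notin S}}w^S
        \Bigl(\lambda_{S^c}+\sum_{k\in S}\beta_k(\lambda_k-\lambda_i)\Bigr)
        \dd t.
\end{equation}
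\end{lemma}

\begin{proof}
We first recall why $\partial\pi_k/\partial\lambda_i=-\lambda_kG_{ik}$ for
$k\ne i$, which is \cite[Lemma~A.1]{Long2026}.  Let $X_t$ count the items
outside $\{i,k\}$ that are younger than $t$.  Then
\[
        \pi_k=\int_0^\infty\lambda_ke^{-\lambda_kt}
        \bigl(\Pp(X_t\le C-2)+e^{-\lambda_it}\Pp(X_t=C-1)\bigr)\dd t,
\]
and the identity follows by differentiating under the integral.  Since
$\sum_k\pi_k=C$, we also have
$\partial\pi_i/\partial\lambda_i=\sum_{k\ne i}\lambda_kG_{ik}$.  Hence
\begin{equation}\label{eq:gradient-G}
        m_i=1-\pi_i+\sum_{k\ne i}\lambda_k(\lambda_k-\lambda_i)G_{ik}.
\end{equation}

If $\card S=C$, the smallest age outside $S$ is exponential with rate
$\lambda_{S^c}$.  Conditioning on it gives
\begin{equation}\label{eq:cache-law}
        \Pp(S_C=S)=\lambda_{S^c}\int_0^\infty e^{-\Lambda t}w^S\dd t.
\end{equation}
The sum of these probabilities over $S\not\ni i$ is $1-\pi_i$.  Finally,
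\eqref{eq:G} and the relation $\lambda_kt=\beta_kw_k$ give
\[
        \lambda_kG_{ik}
        =\int_0^\infty\lambda_kt\,e^{-\Lambda t}
          \sum_{\substack{\card B=C-1\\ i,k\notin B}}w^B\dd t
        =\int_0^\infty e^{-\Lambda t}
          \sum_{\substack{\card S=C\\ i\notin S,\ k\in S}}\beta_kw^S\dd t.
\]
Substitution in \eqref{eq:gradient-G} proves the lemma.
\end{proof}

Now fix an item $a$.  Let $\cB$ be the family of $(C-1)$-element subsets of
$[N]\setminus\{a\}$, and for $B\in\cB$ let $U(B)=[N]\setminus(B\cup\{a\})$.
Put
\[
        d_i=\lambda_a-\lambda_i,\qquad \omega_i=w_a-w_i.
\]

\begin{lemma}[Difference of two partial derivatives]\label{lem:difference}
If $i\ne a$ and $\lambda_i\le\lambda_a$, then
\[
        m_i-m_a\ge(\lambda_a^2-\lambda_i^2)G_{ia}
        +\int_0^\infty e^{-\Lambda t}
        \sum_{\substack{B\in\cB\\ i\notin B}}w^Bf_{B,i}\dd t,
\]
where
\begin{equation}\label{eq:f}
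        f_{B,i}=\omega_i\lambda_{U(B)}
        -\omega_i\sum_{k\in B}\beta_k(\lambda_i-\lambda_k)
        +w_id_i\Bigl(\sum_{k\in B}\beta_k-1\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Compare the sums in \eqref{eq:gradient} for $m_i$ and $m_a$.  A set $S$
containing neither $i$ nor $a$ occurs in both, and it contributes
$w^Sd_i\sum_{k\in S}\beta_k\ge0$ to the difference.  We discard these terms.

The remaining sets are $B\cup\{a\}$ in $m_i$ and $B\cup\{i\}$ in $m_a$,
where $B\in\cB$ and $i\notin B$.  With
$Z=\lambda_{U(B)}+\sum_{k\in B}\beta_k(\lambda_k-\lambda_i)$, their terms
are, respectively,
\[
        w^Bw_a(Z+\beta_ad_i)
        \qquad\text{and}\qquad
        w^Bw_i\Bigl(Z+d_i-d_i\sum_{k\in B}\beta_k-\beta_id_i\Bigr).
\]
The difference is $w^B\bigl(f_{B,i}+t(\lambda_a+\lambda_i)d_i\bigr)$.  After
summation over $B$ and integration against $e^{-\Lambda t}$, the second
summand yields $(\lambda_a^2-\lambda_i^2)G_{ia}$.
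\end{proof}

\section{Positivity of group transfers}

In this section we prove Theorem~\ref{thm:transfer}.  Assume its
hypotheses, and put $\eta_k=\min(\mu_k/c,1)$.  Then
\begin{equation}\label{eq:eta}
        0<\eta_k\le1,\qquad\sum_{k=1}^N\eta_k\ge C.
\end{equation}
We also have $\delta_i\omega_i\ge0$ for every $i$.  The following elementary
inequality will be used twice, once in each of its two forms.

\begin{lemma}[A two-item inequality]\label{lem:pair}
If $i$ is a receiver and $\lambda_k<\lambda_i$, then
\begin{equation}\label{eq:pair1}
        \delta_i(\lambda_i\eta_k-\lambda_k)\le\delta_k(\lambda_i-\lambda_k).
\end{equation}
Equivalently,
\begin{equation}\label{eq:pair2}
        (\delta_i-\delta_k)(\lambda_i-\lambda_k)
        \le\delta_i\lambda_i(1-\eta_k).
\end{equation}
\end{lemma}

\begin{proof}
If $\delta_k\ge\delta_i$, then \eqref{eq:pair1} follows from $\eta_k\le1$.
If $\delta_k<\delta_i$, we use $\eta_k\le\mu_k/c\le\mu_k/\mu_i$ to get
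\[
        \delta_i(\lambda_i\eta_k-\lambda_k)
        \le\frac{\delta_i}{\mu_i}(\lambda_i\delta_k-\lambda_k\delta_i)
        \le\frac{\delta_i}{\mu_i}\,\delta_k(\lambda_i-\lambda_k)
        \le\delta_k(\lambda_i-\lambda_k).
\]
Expanding both sides shows that \eqref{eq:pair2} is the same inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By Lemma~\ref{lem:difference}, it suffices to show, for each fixed $t>0$,
that
\[
        Q:=\sum_{B\in\cB}w^B\sum_{i\in U(B)}\delta_if_{B,i}\ge0.
\]

\emph{Step 1: pairs with one item in $B$.}
The middle term of \eqref{eq:f} contributes $-Y$ to $Q$, where
\[
        Y=\sum_{B\in\cB}w^B\sum_{i\in U(B)}\sum_{k\in B}
          \delta_i\omega_i\beta_k(\lambda_i-\lambda_k)
         =\sum_{(i,k)}tE_{ik}\lambda_k\,\delta_i\omega_i(\lambda_i-\lambda_k).
\]
Here $(i,k)$ runs over ordered pairs of distinct items other than $a$, and
$E_{ik}=E_{ki}\ge0$ is the sum of $w^{B'}$ over all $(C-2)$-element sets
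$B'\subseteq[N]\setminus\{a,i,k\}$.  When $C=1$, we take $E_{ik}=0$.

Pairs with equal rates contribute nothing.  If $\lambda_i>\lambda_k$, the
terms $(i,k)$ and $(k,i)$ add up to
\begin{equation}\label{eq:pair-sum}
        tE_{ik}(\lambda_i-\lambda_k)
        (\lambda_k\delta_i\omega_i-\lambda_i\delta_k\omega_k).
\end{equation}
We claim that this is at most
$tE_{ik}\lambda_k\,\delta_i\omega_i\lambda_i(1-\eta_k)$.  If $\delta_i=0$,
then \eqref{eq:pair-sum} is nonpositive and the claim holds.  If
$\delta_i>0$, then $\lambda_i\omega_k\ge\lambda_k\omega_i\ge0$.  Thus
\eqref{eq:pair-sum} is at most
$tE_{ik}\lambda_k\omega_i(\lambda_i-\lambda_k)(\delta_i-\delta_k)$, and the
claim follows from \eqref{eq:pair2}.

The claimed upper bound is nonnegative for every ordered pair, so we may sum
it over all of them:
\[
        Y\le\sum_{(i,k)}tE_{ik}\lambda_k\,\delta_i\omega_i\lambda_i(1-\eta_k)
        =\sum_{B\in\cB}w^B\sum_{i\in U(B)}\delta_i\omega_i\lambda_i
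          \sum_{k\in B}\beta_k(1-\eta_k).
\]
It follows that $Q\ge\sum_{B\in\cB}w^BF_B\bigl((\beta_k)_{k\in B}\bigr)$,
where, for $y\in[0,1]^B$ and $U=U(B)$,
\[
        F_B(y)=\sum_{i\in U}\delta_i\left[
        \omega_i\Bigl(\lambda_U-\lambda_i\sum_{k\in B}y_k(1-\eta_k)\Bigr)
        +w_id_i\Bigl(\sum_{k\in B}y_k-1\Bigr)\right].
\]
We show that $F_B\ge0$ on the whole cube $[0,1]^B$.  Since $F_B$ is affine
in $y$, only the vertices need to be checked.

\emph{Step 2: the vertex $y=0$.}
For a receiver $i\in U$, the bracket is
\[
        \omega_i\lambda_U-w_id_i
        \ge\omega_i\lambda_i-w_id_i
        =\lambda_iw_a-\lambda_aw_i\ge0,
\]
because $x\mapsto(e^{xt}-1)/x$ is increasing.  Hence $F_B(0)\ge0$.

\emph{Step 3: the other vertices.}
Now $\sum_{k\in B}y_k\ge1$, so the terms containing $w_id_i$ are
nonnegative.  Since $[N]$ is the disjoint union of $B$, $U$ and $\{a\}$,
\eqref{eq:eta} gives
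\[
        \sum_{k\in B}y_k(1-\eta_k)
        \le C-1-\sum_{k\in B}\eta_k
        \le\sum_{k\in U}\eta_k.
\]
Therefore
\[
        F_B(y)\ge\sum_{i\in U}\sum_{k\in U}
        \delta_i\omega_i(\lambda_k-\lambda_i\eta_k).
\]
Terms with $\lambda_i=\lambda_k$, including the diagonal terms, are
nonnegative.  Suppose that $\lambda_i>\lambda_k$.  The term $(k,i)$ is at
least $\delta_k\omega_k(\lambda_i-\lambda_k)\ge0$.  The term $(i,k)$ vanishes
unless $i$ is a receiver.  In that case \eqref{eq:pair1} and
$0\le\omega_i\le\omega_k$ show that it is at least
$-\delta_k\omega_k(\lambda_i-\lambda_k)$.  The two terms thus have a
nonnegative sum.  Hence $F_B(y)\ge0$, and so $Q\ge0$.
\end{proof}

\begin{corollary}[Single transfers]\label{cor:single}
Let $\lambda\in\R_{>0}^N$ and $a\ne i$.  If $\kappa_i(\lambda)\ge C$ and
$\lambda_a\ge\lambda_i$, then
\[
        m_i(\lambda)-m_a(\lambda)
        \ge(\lambda_a^2-\lambda_i^2)\,G_{ia}(\lambda).
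\]
In particular $m_i\ge m_a$, with strict inequality if $\lambda_a>\lambda_i$.
\end{corollary}

\begin{proof}
Let $e_i$ be the $i$th unit vector and let $0<\varepsilon<\lambda_i$.  Apply
Theorem~\ref{thm:transfer} to the rates $\lambda-\varepsilon e_i$, with
$\delta=\varepsilon e_i$ and $c=\lambda_i$.  The raised vector is $\lambda$,
so \eqref{eq:level} holds.  Divide by $\varepsilon$ and let
$\varepsilon\to0$.
\end{proof}

\section{Differentiation along a segment}

We now prove Theorem~\ref{thm:main}.  Fix $\theta\in(0,1]$ such that
$r=p(\theta)$ majorizes $p$, and relabel the items so that
$r_1\ge\cdots\ge r_N$.  Write
\[
        m_i=m_i(r),\qquad z_i=p_i-r_i,\qquad T_k=\sum_{i\ge k}z_i.
\]
Then $T_1=0$, and $r\succeq p$ gives $T_k\ge0$ for every $k$.  Since
$z=-\theta(q-p)$,
\begin{equation}\label{eq:derivative}
        \theta\,\frac{\dd}{\dd\theta}H_C(p(\theta))=\sum_{i=1}^Nz_im_i.
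\end{equation}
We split this sum into group transfers and single transfers.

Let $c=\max\{p_i:z_i>0\}$.  We have $z_i>0$ exactly when $q_i<p_i$, so
\eqref{eq:hyp} gives
\[
        \sum_k\min(p_k,c)\ge Cc.
\]
Let $b$ be the first index with $r_b<c$; there is one because $z_i>0$
implies $r_i<c$.  The definition of $c$ shows that
\[
        z_a\le0\quad(a<b),\qquad\qquad p_i\le c\quad(i\ge b).
\]
Consequently the number $s=T_b=\sum_{a<b}\lvert z_a\rvert$ satisfies
$0\le s\le\sum_{i\ge b}(c-r_i)$.

Distribute the mass $s$ over the items $b,b+1,\ldots$ in this order, filling
each one up to level $c$.  That is, let $\ell\ge b$ be the least index with
$\sum_{i=b}^\ell(c-r_i)\ge s$, and set
\[
        \delta_i=c-r_i\quad(b\le i<\ell),
        \qquad
        \delta_\ell=s-\sum_{i=b}^{\ell-1}(c-r_i),
\]
with $\delta_i=0$ for all other $i$.  Then $\delta\ge0$ and
$\sum_i\delta_i=s$, and $\mu=r+\delta$ satisfies $\mu_i\le c$ for $i\ge b$.
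Moreover,
\begin{equation}\label{eq:mu-level}
        \sum_k\min(\mu_k,c)=(b-1)c+\sum_{k\ge b}p_k
        \ge\sum_k\min(p_k,c)\ge Cc.
\end{equation}

Put
\[
        I=\sum_i\delta_im_i-\sum_{a<b}\lvert z_a\rvert\,m_a.
\]
If $s=0$, then $I=0$.  If $s>0$, then Theorem~\ref{thm:transfer} applies at
$\lambda=r$ for each $a<b$.  Since $r_a\ge c>r_i$ for every receiver $i$, it
gives $\sum_i\delta_im_i>sm_a$.  Averaging these inequalities with weights
$\lvert z_a\rvert/s$ shows that $I>0$.

The left side of \eqref{eq:mu-level} is at most $\ell c+\sum_{k>\ell}r_k$,
and $r_\ell<c$.  Therefore
\[
        \kappa_\ell(r)=\ell+\frac1{r_\ell}\sum_{k>\ell}r_k
        \ge\ell+\frac1c\sum_{k>\ell}r_k\ge C,
\]
and $\kappa_k(r)\ge C$ for all $k\ge\ell$.  Corollary~\ref{cor:single} now
gives
\begin{equation}\label{eq:m-order}
        m_i\le m_\ell\quad(i<\ell),
        \qquad\qquad
        m_{k-1}\le m_k\quad(k>\ell).
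\end{equation}
The second inequality is strict when $r_{k-1}>r_k$.

Because $\sum_{i\ge b}(z_i-\delta_i)=0$, summation by parts yields
\begin{align}
        \sum_iz_im_i
        &=I+\sum_{i\ge b}(z_i-\delta_i)(m_i-m_\ell)\notag\\
        &=I+\sum_{b\le i<\ell}(c-p_i)(m_\ell-m_i)
           +\sum_{k>\ell}T_k(m_k-m_{k-1}).
        \label{eq:decomposition}
\end{align}
Every term in the last line is nonnegative, and the total is positive if
$s>0$.

Suppose that $s=0$.  Then $\ell=b$, and $T_k=0$ for $k\le b$.  Majorization
implies $\lVert r\rVert_2\ge\lVert p\rVert_2$, and $r\ne p$, so
\[
        \sum_{k=2}^NT_k(r_{k-1}-r_k)
        =\sum_i(r_i-p_i)r_i
        =\tfrac12\bigl(\lVert r\rVert_2^2-\lVert p\rVert_2^2
          +\lVert r-p\rVert_2^2\bigr)>0.
\]
Hence some $k>\ell$ has both $T_k>0$ and $r_{k-1}>r_k$.  By the strict case
of \eqref{eq:m-order}, its term in \eqref{eq:decomposition} is positive.
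Thus \eqref{eq:derivative} is positive in both cases.

Finally, if $p$ and $q$ are nonincreasing and $q\succeq p$, then every
$p(\theta)$ is nonincreasing and has partial sums at least those of $p$.
The derivative is then positive on all of $(0,1]$.  This completes the proof
of Theorem~\ref{thm:main}.

\section{Search costs and constrained worst cases}

Let $D$ be the position of the requested item in the stationary
move-to-front list.  Then $\Pp_p(D>C)=1-H_C(p)$.  Condition \eqref{eq:hyp}
at one capacity implies the same condition at every smaller capacity, so the
main theorem orders a whole range of tails at once.

\begin{corollary}[Stochastic ordering of search costs]\label{cor:search}
Let $p,q\in\Delta_N^\circ$ be distinct, and suppose that
$p(\theta)=p+\theta(q-p)$ majorizes $p$ for all $\theta\in[0,1]$.  Let
$1\le K<N$ be an integer such that $\kappa_i(p)\ge K$ whenever $q_i<p_i$.
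Then, for every nondecreasing, nonconstant $g:\{1,\ldots,K+1\}\to\R$, the
function
\[
        \theta\longmapsto\E_{p(\theta)}\,g\bigl(\min(D,K+1)\bigr)
\]
is strictly decreasing on $[0,1]$.  When $K=N-1$, the search cost $D$ itself
decreases strictly in the usual stochastic order.
\end{corollary}

\begin{proof}
The expectation equals
$g(1)+\sum_{j=1}^K\bigl(g(j+1)-g(j)\bigr)\bigl(1-H_j(p(\theta))\bigr)$.
Apply Theorem~\ref{thm:main} at the capacities $1,\ldots,K$.
\end{proof}

An item of minimal popularity has effective rank $N$.  This gives a family
of centers, which may be far from uniform, that work for all capacities.

\begin{corollary}[Worst case under lower bounds]\label{cor:water}
Let $v\in\R_{\ge0}^N$ satisfy $\sum_iv_i<1$.  Define $p^*_i=\max(v_i,c)$,
where $c>0$ is chosen so that $\sum_ip^*_i=1$.  For every $1\le C<N$, the
hit rate $H_C$ increases strictly along every segment from $p^*$ to another
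point of
\[
        P_v=\{q\in\Delta_N^\circ:q_i\ge v_i\text{ for all }i\}.
\]
In particular, $p^*$ is the unique minimizer of $H_C$ on $P_v$, and it has
the stochastically largest search cost in $P_v$.
\end{corollary}

\begin{proof}
Let $q\in P_v$.  If $q_i<p^*_i$, then $p^*_i=c$, so $\kappa_i(p^*)=N$.  Since
$P_v$ is convex, it remains only to check that every $q\in P_v$ majorizes
$p^*$.  Let $j$ be the number of items with $v_i>c$, and let $\sigma_k$ be
the sum of the $k$ largest entries of $q$ minus the same sum for $p^*$.  The
lower bounds give $\sigma_k\ge0$ for $0\le k\le j$.  For $j\le k\le N$, the
sequence $\sigma_k$ is concave, and $\sigma_N=0$.  It is therefore
nonnegative on this range as well.
\end{proof}

The choice $v=0$ gives $p^*=u$ and recovers
\cite[Corollary~2.2]{Long2026}.

\section{Why the threshold cannot be lowered by one}

We prove Theorem~\ref{thm:sharp}.  Let $k=C-1\ge2$ and $n=N-k\ge2$.
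Consider $k$ large rates and $n$ small rates,
\[
        \lambda=(x_1,\ldots,x_k,\varepsilon,\ldots,\varepsilon),
        \qquad x\in[\tfrac12,\tfrac32]^k,\quad0<\varepsilon<\tfrac12.
\]

\begin{lemma}[Expansion in the small rates]\label{lem:expansion}
As $\varepsilon\to0$,
\[
        M(\lambda)=(n-1)\varepsilon
        +\binom n2\Phi(x)\,\varepsilon^2+O(\varepsilon^3),
\]
where
\[
        \Phi(x)=\sum_{i=1}^kx_i^2\int_0^\infty t^2e^{-x_it}
        \prod_{j\in[k]\setminus\{i\}}(1-e^{-x_jt})\dd t.
\]
The remainder and its $x$-derivatives of order at most two are
$O(\varepsilon^3)$, uniformly in $x$.
\end{lemma}

\begin{proof}
By \eqref{eq:cache-law},
\[
        M(\lambda)=\sum_{\card S=C}\lambda_{S^c}^2\int_0^\infty
        e^{-\lambda_{S^c}t}\prod_{j\in S}(1-e^{-\lambda_jt})\dd t.
\]
A set $S$ that omits $\nu$ large items contains $\nu+1$ small ones.  The
sets with $\nu=0$ contribute
\[
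        n(n-1)^2\varepsilon^2\int_0^\infty
        e^{-(n-1)\varepsilon t}(1-e^{-\varepsilon t})
        \prod_{j=1}^k(1-e^{-x_jt})\dd t.
\]
Expand the product over $j$.  Its constant term gives exactly
$(n-1)\varepsilon$, and we put the other terms in the remainder.  The sets
with $\nu=1$ contribute
\[
        \binom n2\sum_{i=1}^k\bigl(x_i+(n-2)\varepsilon\bigr)^2
        \int_0^\infty e^{-(x_i+(n-2)\varepsilon)t}(1-e^{-\varepsilon t})^2
        \prod_{j\in[k]\setminus\{i\}}(1-e^{-x_jt})\dd t.
\]
The leading term in $\varepsilon$ is $\binom n2\Phi(x)\varepsilon^2$.  We put
the rest in the remainder, together with all sets having $\nu\ge2$.

Each integrand in the remainder contains a factor $e^{-x_jt}$ for some $j$.
Using $0\le1-e^{-y}\le y$ and $0\le y-(1-e^{-y})\le y^2/2$ for $y\ge0$, we
can bound it, and its $x$-derivatives of order at most two, by
$\varepsilon^3e^{-t/2}$ times a polynomial in $t$ that depends only on $N$.
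Integration gives the stated estimates.
\end{proof}

Take $x(h)=(1+h,1,\ldots,1,1-h)$, with $k-2$ entries equal to $1$, and write
$g(t)=1-e^{-t}$.  Separating the first and last summands of $\Phi$ from the
others gives
\begin{align*}
        \Phi(x(h))
        &=\int_0^\infty t^2g^{k-2}
          \Bigl((1+h)^2e^{-(1+h)t}+(1-h)^2e^{-(1-h)t}
                -2(1+h^2)e^{-2t}\Bigr)\dd t\\
        &\quad+\int_0^\infty t^2\,(g^{k-2})'
          \bigl(1-2e^{-t}\cosh(ht)+e^{-2t}\bigr)\dd t.
\end{align*}
The coefficient of $h^2$ in the Taylor expansion at $h=0$ is
\[
        \int_0^\infty t^2g^{k-2}\bigl((2-4t+t^2)e^{-t}-2e^{-2t}\bigr)\dd t
        -\int_0^\infty t^4e^{-t}(g^{k-2})'\dd t.
\]
Integration by parts gives
\[
        -\int_0^\infty t^4e^{-t}(g^{k-2})'\dd t
        =\int_0^\infty(4t^3-t^4)e^{-t}g^{k-2}\dd t.
\]
The terms in $t^3$ and $t^4$ therefore cancel, and the coefficient equals
\[
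        2\int_0^\infty t^2e^{-t}(1-e^{-t})^{k-1}\dd t>0.
\]

Let $\lambda(h)=(x(h),\varepsilon,\ldots,\varepsilon)$.  By
Lemma~\ref{lem:expansion}, we can fix $\varepsilon$ so small that
$h\mapsto M(\lambda(h))$ has a positive second derivative at $h=0$.  This
function is even, because $M$ is symmetric.  Hence
$M(\lambda(h))>M(\lambda(0))$ for all sufficiently small $h>0$.  Choose such
an $h$ with $h<\min(\tfrac12,n\varepsilon/k)$, and set
\[
        p=\frac{\lambda(0)}{k+n\varepsilon},
        \qquad
        q=\frac{\lambda(h)}{k+n\varepsilon}.
\]
These probability vectors are nonincreasing, $q\succeq p$, and
$p_1<q_1<1/k=1/(C-1)$.  Homogeneity of $M$ gives $H_C(q)<H_C(p)$.  By
\eqref{eq:kappa}, every effective rank of $p$ exceeds $C-1$.  This proves
Theorem~\ref{thm:sharp}.

\section{Further directions}

Corollary~\ref{cor:classification} settles Schur-convexity under caps of the
form $1/k$ with $k$ an integer.  For $C\ge3$, let $\alpha_C$ be the supremum
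of the real numbers $\alpha$ such that $H_C$ is Schur-convex on
$\{p\in\Delta_N^\circ:\max_ip_i\le\alpha\}$ for every $N>C$.  Our results
give
\[
        \frac1C\le\alpha_C<\frac1{C-1}.
\]
Thus $C\alpha_C\to1$, but we have not determined $\alpha_C$ exactly.  For an
individual pair $q\succeq p$, condition \eqref{eq:hyp} is only claimed to be
sufficient.  It remains to describe which of the pairs that violate it
actually reverse the Fill--Holst inequality, and how large the reversal can
be.

\begin{thebibliography}{9}

\bibitem{BergTowsley1993}
J. van den Berg and D. Towsley,
Properties of the miss ratio for a 2-level storage model with LRU or FIFO
replacement strategy and independent references,
\emph{IEEE Transactions on Computers} \textbf{42} (1993), no.~4, 508--512.

\bibitem{FillHolst1996}
J. A. Fill and L. Holst,
On the distribution of search cost for the move-to-front rule,
\emph{Random Structures \& Algorithms} \textbf{8} (1996), no.~3, 179--186.

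\bibitem{FlajoletGardyThimonier1992}
P. Flajolet, D. Gardy and L. Thimonier,
Birthday paradox, coupon collectors, caching algorithms and self-organizing
search,
\emph{Discrete Applied Mathematics} \textbf{39} (1992), no.~3, 207--229.

\bibitem{Hildebrand1999}
M. Hildebrand,
On a conjecture of Fill and Holst involving the move-to-front rule and cache
faults,
\emph{Probability in the Engineering and Informational Sciences}
\textbf{13} (1999), no.~3, 377--385.

\bibitem{King1971}
W. F. King III,
Analysis of demand paging algorithms,
in \emph{Information Processing 71}, North-Holland, Amsterdam, 1972,
pp.~485--490.

\bibitem{Long2026}
C. D. Long,
Radial extremality for LRU caching and the Fill--Holst conjecture,
\emph{arXiv:2605.26107}, 2026.

\bibitem{MakowskiVanichpun2005}
A. M. Makowski and S. Vanichpun,
Comparing locality of reference---some folk theorems for the miss rate and
the output of caches,
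in \emph{Performance Evaluation and Planning Methods for the Next Generation
Internet}, Springer, Boston, MA, 2005, pp.~333--365.

\bibitem{MarshallOlkinArnold2011}
A. W. Marshall, I. Olkin and B. C. Arnold,
\emph{Inequalities: Theory of Majorization and Its Applications},
second edition, Springer, New York, 2011.

\bibitem{VanichpunMakowski2004}
S. Vanichpun and A. M. Makowski,
Comparing strength of locality of reference: popularity, majorization, and
some folk theorems,
in \emph{Proceedings of IEEE INFOCOM 2004}, vol.~2, 2004, pp.~838--849.

\end{thebibliography}
\end{document}
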